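\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\gf}[1]{\widetilde{#1}}
\newcommand{\eps}{\varepsilon}

\title{Sharp total-variation asymptotics for $k$-limited polling systems\\ with Poisson arrivals and one critically loaded queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a cyclic $k$-limited polling system with any number of queues, Poisson arrivals and a continually moving server. Service and switch-over times have arbitrary distributions with finite means, and the mean total switch-over time is positive. The utilization of exactly one queue equals $1-\delta$ with $\delta\downarrow0$, while the other queues stay stable. We show that the steady-state law of the queue lengths and the server state is close in total variation to the product of the laws of a vacation system and a bulk-service queue. We determine the exact order of the error, and prove that no product law achieves a smaller order. The error is always $O(\delta\log(1/\delta))$, this bound is attained, and the order is $\delta$ if and only if all variances are finite. We also give a necessary and sufficient condition for the critical queue to have a scaling limit. The limit is exponential or Mittag-Leffler, and its discretization approximates the queue length in total variation. These results strengthen the weak limit theorem of Boon and Winands for two queues with exponential distributions.
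\end{abstract}

\section{Introduction}

The subject of this note is a $k$-limited polling system in which one queue approaches its stability boundary while the others stay stable. The server leaves queue $i$ after $k_i$ services, or earlier if that queue is empty. Such limits keep a busy station from monopolizing a shared channel, and they are common in communication protocols \cite{survey}. Transmission times in these applications can be highly variable. One would therefore like to know which heavy-traffic (HT) approximations survive heavy tails, and how accurate they are.

The $k$-limited discipline lies outside the branching class of Resing \cite{resing}, and its HT theory has developed through special cases. Lee \cite{lee} treated two queues of which one is served exhaustively. Deng \cite{deng} allowed regularly varying distributions in the two-queue exhaustive/1-limited model. Both start from explicit steady-state transforms. Boon and Winands studied two $k$-limited queues with exponential distributions by singular perturbation, without \cite{bw14} and with \cite{bw15} switch-over times. The main theorem of \cite{bw15} is a weak limit theorem: the stable queue behaves as a vacation queue, the scaled critical queue is exponential, and the two are independent. That paper also describes an extension to more queues and conjectures the limit for general distributions with finite variance. It gives no error bound. Related asymptotic independence results, for queues with light-tailed modulation, appear in \cite{cgi}.

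We keep Poisson arrivals and a single critical queue, but allow any number of queues and any service and switch-over distributions with finite means. Let $1-\delta$ be the utilization of the critical queue. Let $D$ be the sum of one service time from each queue and all switch-over times, and put
\begin{equation}\label{eq:eps}
\ell(t)=\E\Big[\frac{D^2}{t+D}\Big],\qquad
w(t)=\frac{\delta}{\delta+\ell(t)},\qquad
\eps(\delta)=\E[D\,w(D)],
\end{equation}
with $\ell(0)=\E D$. Under the assumptions of Section~\ref{sec:model} we prove the following.
\begin{enumerate}
\item The joint law of the unscaled queue lengths and the server state is within total-variation distance $O(\eps(\delta))$ of the product of a vacation system and a bulk-service queue. Every law that makes the critical queue independent of the rest is at distance at least a constant times $\eps(\delta)$ (Theorem~\ref{thm:main}).
\item The order of $\eps(\delta)$ lies between $\delta$ and $\delta\log(1/\delta)$. It is $\delta$ exactly when $\E D^2<\infty$, and it is $\delta\log(1/\delta)$ when $D$ has a regularly varying tail with exponent in $(1,2)$ (Theorem~\ref{thm:rate}).
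\item All scaling limits of the critical queue are identified, together with the condition under which they exist. With finite third moments, the discretized form of the approximation in \cite{bw15} has total-variation error of exact order $\delta$ (Theorem~\ref{thm:limit}).
\end{enumerate}
A by-product is that asymptotic independence does not depend on the existence of an HT limit. It holds even when the critical queue has no nontrivial limit under any linear scaling.

Several ingredients are borrowed. Replacing a customer by its descendants is the device of Fuhrmann and Cooper \cite{fc}. Our quadratic Lyapunov function is suggested by the pseudo-conservation law \cite{bg}. The use of Hardy's inequality in Lemma~\ref{lem:shift} adapts the method of Shea and Wainger \cite{sw}. For single queues and random walks, Mittag-Leffler HT limits are known \cite{bc,shw}, as are local limit theorems in the finite-variance setting \cite{kugler}. The classification of limits of geometric sums goes back to Kovalenko (see \cite{gk}). The main work here is to link the polling system, whose transform contains unknown boundary functions, to a random walk with an error of optimal order.

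\section{Model description}\label{sec:model}

One server visits queues $Q_0,Q_1,\dots,Q_d$, $d\ge1$, in cyclic order. A visit to $Q_i$ ends as soon as $k_i<\infty$ customers have been served or $Q_i$ is empty, and is followed by a switch-over time $S_i$. The server keeps moving when the system is empty. Arrivals at $Q_i$ are Poisson with rate $\lambda_i>0$. The service times $B_i$ have mean $b_i\in(0,\infty)$ and Laplace--Stieltjes transform (LST) $\beta_i$. The total switch-over time $S=\sum_iS_i$ has LST $\sigma$ and satisfies $0<\E S<\infty$. All arrival streams, service times and switch-over times are independent. Services and switch-overs are both called \emph{activities}.

The critical queue is $Q_0$. We write $k=k_0$ and
\[
\rho=\sum_{i=1}^d\lambda_ib_i,\qquad \hat b=b_0+\frac{\E S}{k},\qquad \lambda^*=\frac{1-\rho}{\hat b}.
\]
Throughout we assume that
\begin{equation}\label{eq:ass}
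\rho<1,\qquad \frac{\lambda_i}{k_i}<\frac{\lambda^*}{k}\quad(1\le i\le d),\qquad \lambda_0=\frac{1-\rho-\delta}{\hat b},
\end{equation}
where $\delta>0$ is small and all parameters other than $\lambda_0$ are fixed. The utilization $\rho+\lambda_0\hat b$ of $Q_0$ is then $1-\delta$. For $d=1$ and exponential distributions this is the regime of \cite{bw15}.

Let $N_0$ and $N=(N_1,\dots,N_d)$ be the steady-state (time-average) queue lengths, including any customer in service. The server state $H$ records the current activity: the $j$th service of a visit to $Q_i$, or the switch-over $S_i$. We compare the system with two simpler ones.

\medskip\noindent\textbf{The vacation system.} Here every visit to $Q_0$ consists of exactly $k$ service times, whether or not customers are present. We denote the steady-state law of $(N,H)$ in this system by $\mathcal L$. It does not depend on $\delta$.

\medskip\noindent\textbf{The bulk-service queue.} Consider the $M/G/1$ queue fed by the customers of $Q_1,\dots,Q_d$ only. Let $F_i$ $(0\le i\le d)$ be the number of $Q_0$-arrivals during a busy period of this queue with initial work $B_i$, and define $F_S$ likewise with initial work $S$. Writing $\gf V(z)=\E z^V$, the usual branching argument gives
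\begin{equation}\label{eq:omega}
\gf F_i(z)=\beta_i(\omega),\qquad \gf F_S(z)=\sigma(\omega),\qquad
\omega=\omega(z)=\lambda_0(1-z)+\sum_{i=1}^d\lambda_i(1-\gf F_i(z)).
\end{equation}
Let $A$ be the independent sum of $k$ copies of $F_0$ and one copy of $F_S$. Then
\[
\gf A(z)=\hat\beta(\omega)^k,\qquad \hat\beta=\beta_0\sigma^{1/k},\qquad \mu:=k-\E A=\frac{k\delta}{1-\rho}.
\]
Let $M$ be the stationary solution of $M\overset{d}{=}(M+A-k)^+$, with $A$ independent of $M$. This is the classical bulk-service recursion \cite{bailey}. Taking generating functions gives
\begin{equation}\label{eq:M}
\Lambda(z)\gf M(z)=\E\sum_{j=M+A}^{k-1}z^j=:\mu\,p(z),\qquad \Lambda(z)=\frac{\gf A(z)-z^k}{1-z}.
\end{equation}
Since $\Lambda(1)=\mu$, the polynomial $p$ is a probability generating function (PGF) of degree less than $k$. In particular, $p=1$ if $k=1$.

\section{Analysis}

Fix $\delta_0\le1/2$ so small that $\lambda_0/k>\max_{i\ge1}\lambda_i/k_i$ at $\delta=\delta_0$, and let $0<\delta\le\delta_0$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and the positive constants $c,C$ may depend on the fixed parameters and distributions. They do not depend on $\delta$ or on running variables such as $n,s,t,x,y$. For $x\in\mathbb Z_+^d$ we put $|x|=\sum_ix_i$. For $g(z)=\sum_{n\in\mathbb Z}g_nz^n$ on the unit circle we put
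\[
\|g\|=\sum_n|g_n|,\qquad [g]=\sum_n|g_n|\,w(|n|).
\]
The norm is submultiplicative, and $\dtv(V,V')=\frac12\|\gf V-\gf V'\|$ for integer-valued $V,V'$.

\subsection{The error function and the kernel}

Let $\phi_t(y)=y^2/(t+|y|)$ for $t>0$, so that $\ell(t)=\E\phi_t(D)$ with $D=B_0+\dots+B_d+S$. The function $\phi_t$ is even and convex, its derivative is concave on $(0,\infty)$, and $\phi_t(ay)\le a^2\phi_t(y)$ for $a\ge1$. In particular $\phi_t(y+y')\asymp\phi_t(y)+\phi_t(y')$ for $y,y'\ge0$. The function $\ell$ decreases, $t\ell(t)$ increases, and Jensen's inequality gives $\ell(t)\gtrsim1/(1+t)$. Define
\begin{equation}\label{eq:kappa}
\kappa(\omega)=\sum_{i=1}^d\lambda_i\big(\beta_i(\omega)-1+b_i\omega\big)+\lambda^*\big(\hat\beta(\omega)-1+\hat b\omega\big).
\end{equation}

\begin{lemma}\label{lem:w}
The function $w$ is increasing and concave, and $w(t)\asymp\delta$ for bounded $t$. If $V\ge0$ satisfies $\E\phi_t(V)\lesssim\ell(t)$ for all $t>0$, then $\E[Vw(V)]\lesssim\eps(\delta)$.
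\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $2(\ell')^2\le\ell\ell''$. Hence $1/\ell$ is increasing and concave, and so is $w$. The estimate for bounded $t$ is immediate. Being also bounded and continuous, $w$ can be written as $w(y)=w(0)+\int\min(y,t)\,\nu(dt)$ for a measure $\nu$ on $(0,\infty)$. Since $y\min(y,t)\asymp t\phi_t(y)$,
\[
\E[Vw(V)]\asymp w(0)\E V+\int t\,\E\phi_t(V)\,\nu(dt),
\]
and the same holds for $D$. Letting $t\downarrow0$ in the hypothesis gives $\E V\lesssim\E D$, so the two expressions can be compared term by term.
\end{proof}

It follows that $\eps(\delta)\gtrsim\delta$ and that $w(at)\le aw(t)$ for $a\ge1$. Moreover $w$ is subadditive, so that
\begin{equation}\label{eq:prod}
[g_1g_2]\le[g_1]\,\|g_2\|+\|g_1\|\,[g_2].
\end{equation}

\begin{lemma}\label{lem:kernel}
For bounded $\omega>0$ we have $\kappa(\omega)\asymp\omega\ell(1/\omega)$. For $0<s\le1$,
\[
\Lambda(e^{-s})\asymp\delta+\ell(1/s),\qquad\text{that is,}\qquad \mu/\Lambda(e^{-s})\asymp w(1/s).
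\]
\end{lemma}

\begin{proof}
We use the elementary estimate
\begin{equation}\label{eq:elem}
e^{-y}-1+y\asymp\frac{y^2}{1+|y|},\qquad y\ge-k.
\end{equation}
It gives $\beta_i(\omega)-1+b_i\omega\asymp\omega\E\phi_{1/\omega}(B_i)$, and similarly for $S$. The two expressions
\[
\hat\beta(\omega)-1+\hat b\omega\qquad\text{and}\qquad \big(\beta_0(\omega)-1+b_0\omega\big)+\big(\sigma(\omega)-1+\omega\E S\big)/k
\]
differ by $O(\omega^2)$, and both are $\gtrsim\omega^2$ by Jensen's inequality. They are therefore comparable, which proves the first claim.

Let $\kappa_\delta$ be defined as $\kappa$, with $\lambda_0$ in place of $\lambda^*$. Then $(\lambda_0/\lambda^*)\kappa\le\kappa_\delta\le\kappa$. For $z\in(0,1)$ and $\omega=\omega(z)$, equations \eqref{eq:ass} and \eqref{eq:omega} give
\begin{equation}\label{eq:exact}
\lambda_0\big(\hat\beta(\omega)-z\big)=\delta\omega+\kappa_\delta(\omega).
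\end{equation}
For $z=e^{-s}$ we have $\lambda_0(1-z)\le\omega\le\lambda_0(1-z)/(1-\rho)$, so $\omega\asymp s$. Also $e^{-1}\le z<\hat\beta(\omega)\le1$, so $\hat\beta(\omega)^k-z^k\asymp\hat\beta(\omega)-z$. Dividing by $1-z$ completes the proof.
\end{proof}

\subsection{Regeneration of the stable queues}

A cycle starts when a visit to $Q_0$ begins. We construct the polling and vacation systems from the same independent \emph{cycle data}. For each cycle, draw $k_i$ service times for every $Q_i$ and the $d+1$ switch-over times. Attach to each of them an independent stretch of the arrival streams, of the same length. The server uses as many of the service times as it needs. Let $G_n$ be one plus the total length plus the total number of arrivals in the data of cycle $n$.

The $G_n$ are i.i.d.\ and stochastically smaller than their integrable version at $\delta=0$. A Poisson variable $P$ with mean $a$ satisfies $\E\phi_t(P)=a\E[(P+1)/(t+P+1)]\le\phi_t(a+1)$. Hence
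\begin{equation}\label{eq:G}
\E\phi_t(G_1)\lesssim\ell(t),\qquad t>0.
\end{equation}
Let $X_n\in\mathbb Z_+^d$ and $Y_n$ be the contents of the stable queues and of $Q_0$ after $n$ cycles; in the vacation system $Y_n$ is ignored. Put
\[
\tau=\min\{n\ge1:X_n=0\},\qquad W=G_1+\dots+G_\tau.
\]
The stability assertion below is known \cite{fj}. What we need are the uniform bounds.

\begin{lemma}\label{lem:regen}
The chain $(X_n,Y_n)$ of the polling system has a unique stationary law. In both systems, $\E\tau\le\E W\lesssim1+|x|$ for any initial state with $X_0=x$. In the vacation system with $X_0=0$, we have $\E[Ww(W)]\lesssim\eps(\delta)$.
\end{lemma}

\begin{proof}
Let $I=\{1,\dots,d\}$ or, for the polling system only, $I=\{0,\dots,d\}$. Put $\rho_I=\sum_{i\in I}\lambda_ib_i$. On $\mathbb R^I$ take the inner product
\[
\langle x,x'\rangle=\sum_{i\in I}\frac{b_i}{\lambda_i}x_ix_i'+\frac{(b\cdot x)(b\cdot x')}{1-\rho_I},
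\]
with norm $|\cdot|_I$. Consider a cycle in which the queues in $I$ start at $x$, change by $\Xi$, and receive $K_i$ services. Let $m_I$ be the mean time in this cycle not spent serving them. Wald's identity gives $\E\Xi_i=\lambda_i(m_I+\sum_{j\in I}b_j\E K_j)-\E K_i$, and therefore
\[
\langle x,\E\Xi\rangle=\sum_{i\in I}b_ix_i\Big(\frac{m_I}{1-\rho_I}-\frac{\E K_i}{\lambda_i}\Big).
\]
For the first choice of $I$ we have $m_I\le k\hat b$. For the second, $m_I=\E S$ and $1-\rho_I\ge\lambda^*\E S/k$. In both cases $m_I/(1-\rho_I)\le k/\lambda^*<k_i/\lambda_i$ for all $i\in I$. Since $K_i=k_i$ whenever $x_i\ge k_i$, the ratio $\langle x,\E\Xi\rangle/|x|_I$ is below a negative constant for large $x$. Furthermore,
\[
|x+\Xi|_I-|x|_I\le\frac{\langle x,\Xi\rangle}{|x|_I}+\min\Big(2|\Xi|_I,\frac{|\Xi|_I^2}{2|x|_I}\Big),
\]
and $|\Xi|_I\lesssim G_1$. By dominated convergence, the drift of $|\cdot|_I$ is below a negative constant outside a finite set $\mathcal F$, and it is bounded on $\mathcal F$. The empty state can be reached from every state. Foster's criterion with the second choice of $I$ thus proves the first assertion.

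Now take $I=\{1,\dots,d\}$. Then $\mathcal F$ and the drift bounds can be chosen independently of $\delta$ and of the content $y$ of $Q_0$. Let $g(x,y)$ be the expected number of visits of $X_n$, $n\ge0$, to $\mathcal F$ before it first equals $0$; thus $g(0,y)=0$. A fixed number of cycles without arrivals at the stable queues leads from $\mathcal F$ to $0$, so $g\lesssim1$. For $x\ne0$ the drift of $g$ is $-1\{x\in\mathcal F\}$. Hence, for suitable constants,
\[
V(x,y)=C_1|x|_I+C_2\,g(x,y)
\]
vanishes at $x=0$ and has drift at most $-1$ whenever $x\neq0$. The increments of $V_n=V(X_n,Y_n)$ satisfy $|V_n-V_{n-1}|\lesssim G_n$. It follows that $\E\tau\lesssim1+|x|$, and $\E W=\E G_1\,\E\tau$ by Wald's identity.

Finally let $X_0=0$. Then $W=\sum_{n\le\tau}U_n$, where $U_n=G_n+\E G_1\,(V_n-V_{n-1})$. The conditional mean of $U_n$ given the past is bounded for $n=1$ and nonpositive for $2\le n\le\tau$. Subtracting these means gives $W\le C+\sum_{n\le\tau}U_n'$, with martingale differences $|U_n'|\lesssim G_n$.

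The Topchii--Vatutin inequality \cite{ar} states that $\E\phi(\sum_{j\le n}d_j)\le2\sum_{j\le n}\E\phi(d_j)$ for martingale differences $d_j$, provided $\phi$ is even and convex, $\phi(0)=0$, and $\phi'$ is concave on $(0,\infty)$. Apply it to the stopped sum with $\phi=\phi_t$. Fatou's lemma, Wald's identity and \eqref{eq:G} give
\[
\E\phi_t(W)\lesssim\phi_t(1)+\E\tau\,\E\phi_t(G_1)\lesssim\ell(t).
\]
Lemma~\ref{lem:w} completes the proof.
\end{proof}

\subsection{A balance equation}

Consider a stationary cycle of the polling system, starting in state $(X,Y)$. Let $K$ be the number of services at $Q_0$, and let $X'$ be the content of the stable queues when that visit ends. We call the visit \emph{short} if $K<k$. Define $Z$ by adding to $Y$ an independent copy of $F_i$ for every customer in $Q_i$, $1\le i\le d$. Thus $Z\ge Y$ and
\[
\gf Z(z)=\E\Big[z^Y\prod_{i=1}^d\gf F_i(z)^{X_i}\Big].
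\]
Put $r=\E F_0$, and note that $r\le b_0/\hat b<1$.

\begin{lemma}\label{lem:balance}
We have $\P(K<k)\asymp\delta$ and
\begin{equation}\label{eq:Z}
\Lambda(z)\gf Z(z)=\mu\,h(z),\qquad h(z)=\frac{1-\sum_{n\ge0}\P(F_0>n)z^n}{1-r}\,\gf J(z),
\end{equation}
where $J$ is a nonnegative integer variable with $\E J\lesssim1+\delta^{-1}\E[|X'|;K<k]$.
\end{lemma}

\begin{proof}
Let $0<|z|\le1$, and follow the quantity $z^{n_0}\prod_{i\ge1}\gf F_i^{\,n_i}$ through the cycle, where the $n_i$ are the current queue lengths. By \eqref{eq:omega}, a service at a stable queue leaves its conditional mean unchanged. A service at $Q_0$ multiplies the mean by $\gf F_0/z$, and the switch-overs together multiply it by $\gf F_S$. A short visit leaves $Q_0$ empty. With $q_j=\E[\prod_{i\ge1}\gf F_i^{X_i'};K=j]$, stationarity therefore gives
\[
\gf Z=\gf F_S\Big[(\gf F_0/z)^k\,\gf Z+\sum_{j=0}^{k-1}\big(1-(\gf F_0/z)^{k-j}\big)q_j\Big].
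\]
This rearranges to
\[
\Lambda\gf Z=\frac{\gf F_0-z}{1-z}\cdot\gf F_S\sum_{j=0}^{k-1}q_j\sum_{l=0}^{k-1-j}\gf F_0^{\,l}z^{k-1-l}.
\]
The first factor equals $1-\sum_n\P(F_0>n)z^n$. The remaining factor has nonnegative coefficients with sum $\E[k-K]$; let $\gf J$ be its normalization. Letting $z\uparrow1$ shows that $\E[k-K]=\mu/(1-r)\asymp\delta$, which gives the first claim and \eqref{eq:Z}. The bound on $\E J$ follows because $\E F_S$ and all $\E F_i$ are bounded.
\end{proof}

The functions $q_j$ are unknown. We only need to know that the stable queues are small when $Q_0$ is, and this holds without any assumption on the tails.

\begin{lemma}\label{lem:boundary}
We have
\[
\E[1+|X'|;K<k]\lesssim\delta,\qquad \P(N_0/k\le N_1/k_1)\lesssim\delta.
\]
Moreover $\|h\|\lesssim1$, $[h]\lesssim\eps(\delta)$, and $\gf Z(e^{-s})\asymp w(1/s)$ for $0<s\le1$.
\end{lemma}

\begin{proof}
By the choice of $\delta_0$ we can fix $\theta_0\in(0,1]$, independent of $\delta$, such that
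\[
c_i:=\lambda_0(1-e^{-\theta_0/k})-\lambda_i(e^{\theta_0/k_i}-1)\ge c,\qquad1\le i\le d.
\]
Let $\Phi_i(x,y)=\exp(\theta_0(x_i/k_i-y/k))$ and $\Phi=\sum_{i=1}^d\Phi_i$. The arrivals in a time interval of given length $t$ multiply $\Phi_i$ by a factor with mean $e^{-c_it}$. Conditioning on the activities one at a time, the arrivals of a whole cycle therefore contribute a factor with mean at most $\sigma(c)<1$. The departures in any part of a cycle contribute a factor at most $e^{\theta_0}$. If $x_i\ge k_i$, those of the whole cycle contribute at most $1$, since $Q_i$ then receives $k_i$ services. If $x_i<k_i$, then $\Phi_i\le e^{\theta_0}e^{-\theta_0y/k}$. So the transition operator $P$ of the chain satisfies
\[
P\Phi\le\sigma(c)\Phi+Ce^{-\theta_0y/k}\le\tfrac12(1+\sigma(c))\,\Phi+Ce^{-\theta_0y/k}\,1\{|x|\le L\}
\]
for a large constant $L$. Iterate this from the empty state, average over time, and apply the ergodic theorem. This gives
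\[
\E\Phi(X,Y)\lesssim\E[e^{-\theta_0Y/k};|X|\le L]\lesssim\gf Z(e^{-\theta_0/k})\lesssim\delta.
\]
The second step holds because the $\gf F_i$ are bounded below on $[0,1]$. The third follows from \eqref{eq:Z}, Lemma~\ref{lem:kernel} and the bounds
\begin{equation}\label{eq:hreal}
\gf J(z)\le h(z)\le1/(1-r),\qquad0\le z\le1.
\end{equation}

The same conditioning shows that the mean of $\Phi$ at the end of the visit to $Q_0$, and the mean of its integral over the cycle, are both $\lesssim\E\Phi(X,Y)$. After a short visit we have $\Phi\gtrsim1+|X'|$, which gives the first estimate. On $\{N_0/k\le N_1/k_1\}$ we have $\Phi\ge1$, and the mean cycle length is at least $\E S$. This gives the second.

Lemma~\ref{lem:balance} now yields $\E J\lesssim1$. By Jensen's inequality, $\gf J(e^{-s})\gtrsim1$ and $[\gf J]\le w(\E J)\lesssim\delta$. The estimate of $\gf Z(e^{-s})$ follows from \eqref{eq:Z}, \eqref{eq:hreal} and Lemma~\ref{lem:kernel}. Clearly $\|h\|\le(1+r)/(1-r)$.

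To bound $[h]$, start the vacation system at $X_0=0$. Consider the first service time at $Q_0$, the stable customers arriving during it, the stable customers arriving during their services, and so on. All of them are served within $\tau$ cycles. The number of $Q_0$-arrivals during these services is distributed as $F_0$, so $F_0$ is stochastically smaller than $W$. By Lemma~\ref{lem:regen},
\[
\sum_n\P(F_0>n)w(n)\le\E[F_0w(F_0)]\lesssim\eps(\delta),
\]
and \eqref{eq:prod} gives $[h]\lesssim\eps(\delta)$.
\end{proof}

\subsection{Insensitivity to shifts}

We next bound the effect of a shift on the law of $M$, and then transfer the bound to the polling system.

\begin{lemma}\label{lem:shift}
For all $n\ge1$, we have $\P(M\le n)\lesssim w(n)$ and $\|(1-z^n)\gf M\|\lesssim w(n)$.
\end{lemma}

\begin{proof}
Put $s=1/n$. By \eqref{eq:M} and Lemma~\ref{lem:kernel}, $\P(M\le n)\le e\gf M(e^{-s})\lesssim w(n)$. For the second claim let $\zeta=A-k$ and $\hat A=A+k$, and define for $0<\theta\le\pi$
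\[
v(\theta)=\E\frac{\hat A^2}{1+\theta\hat A},\qquad \Psi(\theta)=\frac{\theta}{\mu+\theta v(\theta)},\qquad \Omega=\frac{\mu\Psi(s)}{s}.
\]
Then $\Psi'=(\mu+\theta^2|v'|)/(\mu+\theta v)^2>0$, while $\Psi(\theta)/\theta$ decreases. Hence
\begin{equation}\label{eq:Psi}
\Psi'(\theta)\le\Psi(\theta)/\theta,\qquad\mu\Psi(\theta)\le\Omega\,(s+\theta).
\end{equation}
The variable $A$ is mixed Poisson, so $\P(\zeta=-1)\gtrsim1$. Consequently $v(\theta)\asymp\E[\zeta^2/(1+\theta|\zeta|)]$. By \eqref{eq:elem},
\[
\Lambda(e^{-s})=\frac{e^{-sk}}{1-e^{-s}}\big(s\mu+\E[e^{-s\zeta}-1+s\zeta]\big)\asymp\mu+sv(s).
\]
Thus $\Omega\asymp w(n)$ by Lemma~\ref{lem:kernel}.

\emph{Step 1: the kernel on the circle.} Let $z=e^{i\theta}$ with $0<\theta\le\pi$; negative angles follow by conjugation. We have
\begin{align*}
\mathrm{Re}(1-\E z^\zeta)&=\E[1-\cos\theta\zeta]\gtrsim\theta^2,\\
\mathrm{Im}(1-\E z^\zeta)&\ge\mu\theta+\E[\theta\zeta-\sin\theta\zeta;\zeta>0]-(k\theta)^3/6.
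\end{align*}
Add a large multiple of the first line to the second. Since $1-\cos y+y-\sin y\gtrsim y^2/(1+y)$ for $y>0$, we obtain $|1-\E z^\zeta|\gtrsim\mu\theta+\theta^2v(\theta)$. That is,
\begin{equation}\label{eq:lower}
|\Lambda(z)|\gtrsim\mu+\theta v(\theta).
\end{equation}
Next write
\begin{equation}\label{eq:R}
\Lambda=\mu+(1-z)R,\qquad R=\E R_A-R_k,\qquad R_j(z)=\sum_{l=0}^{j-2}(j-1-l)z^l=\frac{j}{1-z}-\frac{1-z^j}{(1-z)^2}.
\end{equation}
The two forms of $R_j$ give $|R_j'(z)|\le\min(j^3,4j/|1-z|^2)\lesssim j^3/(1+\theta j)^2$. Hence $R$ is continuously differentiable along the circle away from $1$, and $|R'(z)|\lesssim|v'(\theta)|$. The function $g=(1-z)/\Lambda$ has derivative $g'=-(\mu+(1-z)^2R')/\Lambda^2$. By \eqref{eq:lower},
\[
|g(z)|\lesssim\Psi(\theta),\qquad|g'(z)|\lesssim\Psi'(\theta).
\]

\emph{Step 2: a geometric shift.} Let $\gamma(z)=s/(s+1-z)$, which is a PGF, and put
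\[
f=(1-\gamma)\gf M=\frac{\mu\,p\,g}{s+1-z}=\sum_{j\ge0}f_jz^j.
\]
Since $1-z^n=(1-\gamma)(1-z^n+s\sum_{j=0}^{n-1}z^j)$, we have $\|(1-z^n)\gf M\|\le3\|f\|$. Also $\sum_{j\le n}|f_j|\le2\P(M\le n)\lesssim\Omega$. It remains to show that $\sum_{j>n}|f_j|\lesssim\Omega$.

On the circle, $|s+1-z|\asymp s+\theta$, $|p|\le1$ and $|p'|\le k$. Step 1 and \eqref{eq:Psi} give
\[
|f'(z)|\lesssim\frac{\mu\Psi'(\theta)+\Omega}{s+\theta},\qquad\text{hence}\qquad|f'(z)|\lesssim\frac\Omega\theta\quad\text{and}\quad\int_0^s|f'|\,d\theta\lesssim\Omega.
\]
As $f$ is continuous, it is absolutely continuous on the circle, and $f'$ has Fourier series $\sum_{j\ge0}(j+1)f_{j+1}z^j$. Split $f'$ into $\gamma f'$ and $(1-\gamma)f'$, with Fourier coefficients $a_j$ and $a_j^*$. Both sequences vanish for $j<0$. Using $|\gamma|\lesssim s/(s+\theta)$ and $|1-\gamma|\lesssim\theta/(s+\theta)$, we find
\[
\int_0^\pi|\gamma f'|\,d\theta\lesssim\Omega+\int_s^\pi\frac{s\Omega}{\theta^2}\,d\theta\lesssim\Omega,\qquad
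\int_0^\pi|(1-\gamma)f'|^2d\theta\lesssim\int_0^\pi\frac{\Omega^2\,d\theta}{(s+\theta)^2}\le n\Omega^2.
\]
Hardy's inequality \cite[Chapter 3]{duren} states that $\sum_{j\ge0}|u_j|/(j+1)\le\frac12\int_{-\pi}^\pi|u|\,d\theta$ for an integrable $u$ with Fourier series $\sum_{j\ge0}u_jz^j$. Apply it to the first part, and apply Cauchy--Schwarz and Parseval's identity to the second:
\[
\sum_{j>n}|f_j|\le\sum_{j\ge0}\frac{|a_j|}{j+1}+\sum_{j\ge n}\frac{|a_j^*|}{j+1}\lesssim\Omega+n^{-1/2}(n\Omega^2)^{1/2}\lesssim\Omega.\qedhere
\]
\end{proof}

Start the vacation system at $X_0=0$, and call its first $\tau$ cycles a \emph{period}. Let $T$ be the duration of the period. Let $\Delta(t)$ be the number of $Q_0$-arrivals minus the number of service times completed at $Q_0$ by time $t$. We define three integer variables.
\begin{itemize}
\item $\Delta_1$ is the value of $\Delta$ at the end of the period.
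\item $(N^v,H^v,\Delta_2)$ has law $(\E T)^{-1}\E\int_0^T1\{(N(t),H(t),\Delta(t))\in\cdot\}\,dt$. In particular, $(N^v,H^v)$ has law $\mathcal L$.
\item For $\Delta_3$, sample the pair $(X_n,\Delta)$ from its normalized expected occupation measure over the cycle starts $n=0,\dots,\tau-1$. Then add to $\Delta$ an independent copy of $F_i$ for every customer in $Q_i$, $1\le i\le d$.
\end{itemize}
Within a period, $T$, $\tau$, $|\Delta(t)|$ and $|X_n|$ are all $\lesssim W$. Lemma~\ref{lem:regen}, together with Jensen's inequality for the added copies of $F_i$, gives
\begin{equation}\label{eq:Delta}
\E w(|\Delta_2|)+\E w(|\Delta_3|)\lesssim\E[Ww(W)]\lesssim\eps(\delta).
\end{equation}
Let $Y^*$ be independent of these variables, with the stationary law of $Y$ given $X=0$ in the polling system. Denote its PGF by $\Pi$.

\begin{lemma}\label{lem:transfer}
We have
\begin{gather}
\dtv\big((N,H,N_0),(N^v,H^v,Y^*+\Delta_2)\big)\lesssim\delta,\label{eq:t1}\\
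\|(1-z^n)\Pi\|\lesssim w(|n|),\qquad n\in\mathbb Z,\label{eq:t2}\\
\|\Pi-\gf M\|\lesssim\eps(\delta).\label{eq:t3}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: coupling.} Start the polling system at $(0,Y^*)$ and the vacation system at $0$, with the same cycle data. Until the end of the first short visit they have the same $(N(t),H(t))$, and $N_0(t)=Y^*+\Delta(t)$. Let $\mathcal E$ be the event that a short visit occurs in the first $\tau$ cycles, and let $X''$ be the content of the stable queues when the first such visit ends. The cycle formula for the stationary chain and the set $\{X=0\}$, with Lemmas~\ref{lem:regen} and~\ref{lem:boundary}, gives
\[
\E[1+|X''|;\mathcal E]\le\E\tau\cdot\E[1+|X'|;K<k]\lesssim\delta.
\]
Outside $\mathcal E$ the two systems agree until their common return to $\{X=0\}$. On $\mathcal E$, by Lemma~\ref{lem:regen}, the conditional expected time and number of cycles still needed for this return are $\lesssim1+|X''|$ in either system. So the expected occupation measures differ by $O(\delta)$ in total variation, both in continuous time and at cycle starts. Their masses are bounded below, and by the cycle formula those of the polling system normalize to its stationary laws. This proves \eqref{eq:t1} and the first bound in
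\begin{equation}\label{eq:two}
\|\gf Z-\Pi\gf\Delta_3\|\lesssim\delta,\qquad\|\Pi(1-\gf\Delta_1)\|\lesssim\delta.
\end{equation}
The second holds because $Y_\tau$ has the law of $Y^*$ and equals $Y^*+\Delta_1$ outside $\mathcal E$.

\emph{Step 2: deconvolution.} By \eqref{eq:M} and \eqref{eq:Z}, $p\gf Z=h\gf M$. With $u_1=p\gf\Delta_3$ and $u_2=1-\gf\Delta_1$, the bounds \eqref{eq:two} give
\begin{equation}\label{eq:ideal}
\|u_1\Pi-h\gf M\|\lesssim\delta,\qquad\|u_2\Pi\|\lesssim\delta.
\end{equation}
The variable $\Delta_1$ takes each of the values $-k$ and $1-k$ with positive probability. So $u_2$ vanishes on the circle only at $z=1$, where $u_1=1$. Thus $u=|u_1|^2+|u_2|^2$ has no zero on the circle, and Wiener's $1/f$ theorem gives $\|1/u\|<\infty$.

This bound is uniform in $\delta$. Indeed, $Q_0$-arrivals affect neither the vacation system nor the busy periods that define the $F_i$. Hence each of $\Delta_1,\Delta_3$ is a Poisson variable with random mean $\lambda_0\Theta$ minus an integer variable, where the joint law of $\Theta$ and that integer does not depend on $\delta$. By dominated convergence, $\gf\Delta_1$ and $\gf\Delta_3$ are norm-continuous in $\delta\in[0,\delta_0]$. The argument that $u$ has no zero applies for all these $\delta$ and for every PGF $p$ of degree less than $k$. The resulting functions $u$ form a compact set, and inversion is continuous. So $\|1/u\|\lesssim1$.

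Since $\Pi=(\bar u_1\,u_1\Pi+\bar u_2\,u_2\Pi)/u$, it follows from \eqref{eq:ideal} that
\[
\big\|\Pi-(\bar u_1h/u)\gf M\big\|\lesssim\delta,\qquad\text{with}\quad\|\bar u_1h/u\|\lesssim1.
\]
Lemma~\ref{lem:shift} and $w\gtrsim\delta$ now give \eqref{eq:t2}.

\emph{Step 3: identification.} By Lemma~\ref{lem:shift} and \eqref{eq:t2}, every summable $g$ satisfies $\|(g-g(1))\gf M\|\lesssim[g]$ and $\|(g-g(1))\Pi\|\lesssim[g]$. As $u_1(1)=h(1)=1$, we obtain from \eqref{eq:ideal}
\[
\|\Pi-\gf M\|\lesssim[u_1]+\delta+[h].
\]
Here $[u_1]\le w(k)+\E w(|\Delta_3|)$ by \eqref{eq:prod}. So \eqref{eq:t3} follows from \eqref{eq:Delta} and Lemma~\ref{lem:boundary}.
\end{proof}

\subsection{Main results}

All three theorems concern the model of Section~\ref{sec:model} under \eqref{eq:ass}. Only finite means are assumed unless more is stated.

\begin{theorem}\label{thm:main}
There are constants $c,C>0$ such that, for all sufficiently small $\delta$,
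\[
c\,\eps(\delta)\le\inf_{\nu_1,\nu_2}\dtv\big(\Law((N,H),N_0),\,\nu_1\otimes\nu_2\big)
\le\dtv\big(\Law((N,H),N_0),\,\mathcal L\otimes\Law(M)\big)\le C\,\eps(\delta),
\]
where the infimum is over all pairs of probability laws. If $\E D^2=\infty$, the lower bound already holds for the pair $(N_1,N_0)$.
\end{theorem}

\begin{proof}
By \eqref{eq:t2} and \eqref{eq:Delta}, removing $\Delta_2$ from $(N^v,H^v,Y^*+\Delta_2)$ changes its law by at most $C\,\E w(|\Delta_2|)\lesssim\eps(\delta)$. Together with \eqref{eq:t1} and \eqref{eq:t3}, this proves the upper bound.

For the lower bound we first show that
\begin{equation}\label{eq:cdf}
\P(N_0\le t)\gtrsim w(t),\qquad t\ge0.
\end{equation}
Both at the start of a cycle and at the end of its visit to $Q_0$, the rest of the cycle lasts at least $S$. The expected part of it that precedes the next $Q_0$-arrival is thus bounded below. The mean cycle length is bounded above. Hence
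\[
\P(N_0=0)\gtrsim\P(K<k)\gtrsim\delta,\qquad\P(N_0\le t)\gtrsim\P(Y\le t)\ge\P(Z\le t).
\]
The first estimate gives \eqref{eq:cdf} for bounded $t$. By Lemma~\ref{lem:boundary}, $\P(Z\le t)\le e\gf Z(e^{-1/t})\lesssim w(t)$ for $t\ge1$. So, for $t\ge L\ge1$,
\[
\frac{c\,w(t)}{L}\le c\,w(t/L)\le\gf Z(e^{-L/t})\le\P(Z\le t)+Cw(t)\sum_{j\ge1}(j+1)e^{-Lj}.
\]
Taking a large constant $L$ gives $\P(Z\le t)\gtrsim w(t)$ for $t\ge L$, and \eqref{eq:cdf} follows.

Next we show that $\E w(N_1)\gtrsim\eps(\delta)$. Let $P_t$ be Poisson with mean $\lambda_1t$. Then $\E w(P_t)\gtrsim w(t)$: for bounded $t$ by Lemma~\ref{lem:w}, and for large $t$ because $\P(P_t\ge\lambda_1t/2)\ge1/2$. At time $t$ into an activity, $N_1$ is at least the number of $Q_1$-arrivals since the activity began. Each type of activity occurs at a rate that is bounded below. With $V$ ranging over $B_0,\dots,B_d,S_0,\dots,S_d$, we get
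\[
\E w(N_1)\gtrsim\sum_V\E\int_0^Vw(t)\,dt\ge\frac12\sum_V\E[Vw(V)]\gtrsim\E[Dw(D)]=\eps(\delta).
\]

Let $\mathcal D$ be the distance between the joint law and the product of its two marginals. By the triangle inequality, $\mathcal D$ is at most three times the distance to any product law. We test two events. The event that $Q_0$ is being served while $N_0=0$ is impossible, but under the product it has probability $\lambda_0b_0\P(N_0=0)$. Hence $\mathcal D\gtrsim\delta$. The event $\{N_0/k\le N_1/k_1\}$ has probability $\lesssim\delta$ by Lemma~\ref{lem:boundary}. Under the product, \eqref{eq:cdf} shows that its probability is $\gtrsim\E w(kN_1/k_1)\gtrsim\eps(\delta)$. Hence $\mathcal D\ge c\eps(\delta)-C\delta$. The two bounds together give $\mathcal D\gtrsim\eps(\delta)$.

If $\E D^2=\infty$, then $\eps(\delta)/\delta\to\infty$ by Theorem~\ref{thm:rate} below. The second event, which involves only $(N_1,N_0)$, then suffices.
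\end{proof}

The size of $\eps(\delta)$ can be read off from the distribution of $D$ alone.

\begin{theorem}\label{thm:rate}
\begin{enumerate}
\item[(a)] Always $\delta\lesssim\eps(\delta)\le2\delta\log\big(1+\E D/(2\delta)\big)$.
\item[(b)] If $\E D^2<\infty$, then $\eps(\delta)\asymp\delta$. Otherwise $\eps(\delta)/\delta\to\infty$.
\item[(c)] If $\P(D>t)$ is regularly varying with index $-\alpha$, $1<\alpha<2$, then $\eps(\delta)\asymp\delta\log(1/\delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The lower bound was noted after Lemma~\ref{lem:w}. Let $\hat D$ have the size-biased law of $D$, and put $q(t)=\P(\hat D\ge t)$. Then $\ell(t)\ge\frac12\E[D;D\ge t]=\frac12q(t)\E D$, and $q(\hat D)$ is stochastically larger than a uniform variable on $(0,1)$. Thus
\[
\eps(\delta)=\E D\cdot\E w(\hat D)\le\int_0^1\frac{\delta\,\E D}{\delta+u\,\E D/2}\,du=2\delta\log\Big(1+\frac{\E D}{2\delta}\Big).
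\]

(b) As $\delta\downarrow0$, the ratio $\eps(\delta)/\delta$ increases to $\E[D/\ell(D)]$. This is finite if $\E D^2<\infty$, because $1/\ell(t)\lesssim1+t$. Now suppose that it is finite while $\E D^2=\infty$. For every $t>0$,
\[
1=\E\Big[\frac{D^2}{(t+D)\ell(t)}\Big].
\]
The integrand is at most $D/\ell(D)$: use that $\ell$ decreases if $t\le D$, and that $t\ell(t)$ increases if $t>D$. It tends to zero as $t\to\infty$, since $t\ell(t)\to\E D^2=\infty$. This contradicts dominated convergence.

(c) By Karamata's theorem \cite{bgt}, $\ell(t)\asymp t\P(D>t)\asymp\E[D;t<D\le2t]$ for large $t$. So every large $j$ with $\ell(2^j)\ge\delta$ contributes $\E[Dw(D);2^j<D\le2^{j+1}]\gtrsim\delta$. Since $\ell(t)\gtrsim1/(1+t)$, there are $\gtrsim\log(1/\delta)$ such $j$ for small $\delta$. The upper bound is (a).
\end{proof}

We finally replace $M$ by closed-form laws. For $1<\alpha\le2$, let $\xi_\alpha$ have the Mittag-Leffler law with LST $1/(1+s^{\alpha-1})$. This law has a density, and $\xi_2$ is exponential with mean one. The function $\kappa$ in \eqref{eq:kappa} is strictly convex, because $\hat\beta$ is log-convex, and $\kappa(0)=\kappa'(0)=0$. So, for small $\delta$, the equation $\kappa(\omega)=\delta\omega$ has a unique positive root $\omega_\delta$, and $\omega_\delta\to0$.

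\begin{theorem}\label{thm:limit}
\begin{enumerate}
\item[(a)] There are $c_\delta>0$ such that $c_\delta N_0$ converges in distribution, as $\delta\downarrow0$, to a finite variable that is not identically zero if and only if $\kappa$ is regularly varying at $0$ with an index $\alpha\in(1,2]$. The limit is then a multiple of $\xi_\alpha$, and with $c_\delta=\hat b\,\omega_\delta$,
\begin{equation}\label{eq:local}
\dtv\big(\Law((N,H),N_0),\ \mathcal L\otimes\Law(\lfloor\xi_\alpha/c_\delta\rfloor)\big)\to0.
\end{equation}
\item[(b)] If $\E D^2<\infty$, then \eqref{eq:local} holds with $\alpha=2$ and $c_\delta=\eta\delta$, where
\begin{equation}\label{eq:eta}
\frac1\eta=\frac1{2\hat b}\Big(\sum_{i=1}^d\lambda_i\E B_i^2+\lambda^*\big(\hat b^2+\Var B_0+\Var S/k\big)\Big).
\end{equation}
If $\E D^{2+a}<\infty$ with $0<a\le1$, this distance is $O(\delta^a)$. For $a=1$ it is of exact order $\delta$.
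\end{enumerate}
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:main} and~\ref{thm:rate} it suffices to study $M$. The lower bound for $a=1$ is contained in Theorem~\ref{thm:main}.

(a) Let $g(\omega)=\kappa(\omega)/\omega$, which is continuous and increases strictly from $0$. For small $\omega>0$, choose $z\in(0,1)$ with $\omega(z)=\omega$. Let $(\delta,\omega)\to(0,0)$. By \eqref{eq:omega}, $1-z\sim\hat b\omega$, and by \eqref{eq:exact}, $\Lambda(z)\sim k(\delta+g(\omega))/(1-\rho)$. Also $p(z)\to1$. Since $\sup_{y\ge0}|e^{-sy}-e^{-s'y}|\le|\log(s/s')|$, equation \eqref{eq:M} gives
\begin{equation}\label{eq:LT}
\E e^{-\hat b\omega M}-\frac{\delta}{\delta+g(\omega)}\to0.
\end{equation}

Suppose that $\kappa$ is regularly varying with index $\alpha\in(1,2]$. Taking $\omega=s\omega_\delta$ in \eqref{eq:LT} shows that $c_\delta M\Rightarrow\xi_\alpha$. Let $f_\delta$ be the density of $c_\delta(M+U)$, where $U$ is independent and uniform on $(0,1)$. For fixed $u>0$, Lemmas~\ref{lem:shift} and~\ref{lem:kernel} give
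\[
\limsup_{\delta\downarrow0}\ \sup_{0\le u'\le u}\int|f_\delta(y-u')-f_\delta(y)|\,dy\lesssim\limsup_{\delta\downarrow0}w(1+u/c_\delta)\lesssim u^{\alpha-1}.
\]
By weak convergence, the averaged densities $u^{-1}\int_0^uf_\delta(\cdot-u')\,du'$ converge pointwise to the same average of the density of $\xi_\alpha$. By Scheff\'e's lemma they converge in $L^1$. Letting $u\downarrow0$ shows that $f_\delta$ converges in $L^1$ to the density of $\xi_\alpha$. Applying the map $y\mapsto\lfloor y/c_\delta\rfloor$ gives \eqref{eq:local}.

Conversely, let $c_\delta M\Rightarrow\xi$, with $\xi$ finite and not identically zero. By Lemma~\ref{lem:shift}, $M\to\infty$ in probability, so $c_\delta\to0$. Then \eqref{eq:LT} gives
\[
g(sc_\delta/\hat b)/\delta\to\chi(s):=1/\E e^{-s\xi}-1,\qquad s>0,
\]
and $\chi$ is positive, continuous and strictly increasing. For $\omega\downarrow0$, choose $\delta=g(\omega)/\chi(1)$. Monotonicity of $g$ forces $c_\delta/(\hat b\omega)\to1$, and hence $g(s\omega)/g(\omega)\to\chi(s)/\chi(1)$. So $g$ is regularly varying, and $\chi(s)=\chi(1)s^{\alpha-1}$ for some $\alpha$. We have $\alpha>1$ because $\chi$ increases strictly, and $\alpha\le2$ because $g(\omega)\gtrsim\omega$.

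(b) The variable $A$ is Poisson with mean $\lambda_0\Theta$. Here $\Theta$ is a busy period whose initial work consists of $S$ and $k$ copies of $B_0$, and its law does not depend on $\delta$. Classically,
\[
\E\Theta=\frac{k\hat b}{1-\rho},\qquad\Var\Theta=\frac{k\Var B_0+\Var S}{(1-\rho)^2}+\frac{k\hat b\sum_{i\ge1}\lambda_i\E B_i^2}{(1-\rho)^3},
\]
and $\Theta$ has a finite moment of order $2+a$ when the service times and the initial work do \cite[Chapter 3]{gut}. The function $R$ in \eqref{eq:R} now has summable coefficients, and $R(1)=\frac12(\lambda_0^2\E\Theta^2-k(k-1))$. Substitution gives
\[
m:=R(1)/\mu=1/(\eta\delta)+O(1).
\]
Let $\Gamma_m(z)=1/(1+m(1-z))$ be the geometric PGF with mean $m$. It satisfies $\|(1-z^j)\Gamma_m\|\lesssim\min(1,\delta j)$. By \eqref{eq:M} and \eqref{eq:R},
\[
\gf M-\Gamma_m=(p-1)\Gamma_m+(R(1)-R)\,\Gamma_m\cdot\frac{(1-z)\gf M}{\mu}.
\]
The last factor has bounded norm by Lemma~\ref{lem:shift} with $n=1$. Each $R_j$ has degree less than $j$ and nonnegative coefficients with sum at most $j^2$. Therefore
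\[
\|\gf M-\Gamma_m\|\lesssim\delta+\E\big[A^2\min(1,\delta A)\big].
\]
Since $A$ is stochastically smaller than its version at $\delta=0$, the right side tends to zero, and it is $O(\delta^a)$ if $\E D^{2+a}<\infty$. Finally, $\lfloor\xi_2/(\eta\delta)\rfloor$ is geometric with mean $m'=m+O(1)$, and $\Gamma_m-\Gamma_{m'}=(m'-m)(1-z)\Gamma_m\Gamma_{m'}$ has norm $O(\delta)$.
\end{proof}

\section{Discussion}

\subsection{Interpretation}

The formula $\eps(\delta)=\E[Dw(D)]$ has a simple informal reading. An activity of length $t$ raises every queue by an amount of order $t$, and the stable queues need a time of order $t$ to recover. This explains the factor $D$. The disturbance is visible in the law of $N_0$ to the extent that $N_0$ would otherwise have been at most of order $t$, which has probability about $w(t)$. With finite variances, disturbances of bounded size already account for the order of the error. With a regularly varying tail of exponent in $(1,2)$, every dyadic range of sizes up to the typical length of $Q_0$ contributes an amount of order $\delta$, and this produces the logarithm.

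In \cite{bw15} it was observed that the mean and variance of the switch-over times can be absorbed into the service times of the critical queue. Theorem~\ref{thm:main} extends this to whole distributions. The law of $M$ depends on $B_0$ and the switch-over times only through $\beta_0^k\sigma$. It does not depend on the visit order or on $k_1,\dots,k_d$. Up to $O(\eps(\delta))$ in total variation, the same is therefore true of $N_0$, as long as the assumptions of Section~\ref{sec:model} hold.

\subsection{Scope}

For $d=1$ and exponential distributions, Theorem~\ref{thm:limit}(b) gives the limit in the main theorem of \cite{bw15} with an error $O(\delta)$, uniformly in both arguments of the distribution function. That paper leaves open what the server does in an empty system; we have taken it to keep moving. Theorem~\ref{thm:limit}(b) also proves Conjecture~1 of \cite{bw15} in the case of Poisson arrivals. Renewal arrivals, zero total switch-over time and several simultaneously critical queues are not treated here. The constants in Theorem~\ref{thm:main} are not explicit, because Lemma~\ref{lem:transfer} uses compactness.

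\section{Examples}

\noindent\textbf{Example 1.} Take $d=1$, $\lambda_1=0.06$, $k_1=2$ and $k=3$, and let all service and switch-over times be exponential with mean $2$. Formula \eqref{eq:eta} gives $1/\eta=0.776$, in agreement with the first example of \cite{bw15}. The error in \eqref{eq:local} is of exact order $\delta$.

\medskip\noindent\textbf{Example 2.} Let $\P(B_1>t)\sim c_1t^{-\alpha}$, and let all other distributions be exponential. For $\alpha>2$, the product approximation of Theorem~\ref{thm:main} has error of order $\delta$, even if the third moment is infinite. For $1<\alpha<2$ we have $\kappa(\omega)\sim\lambda_1c_1|\Gamma(1-\alpha)|\,\omega^\alpha$. The critical queue then has length of order $\delta^{-1/(\alpha-1)}$ and a Mittag-Leffler limit, although its own service times are exponential. The error in Theorem~\ref{thm:main} is of order $\delta\log(1/\delta)$.

\medskip\noindent\textbf{Example 3.} In Example 2, take instead $\P(B_1>t)\sim1/(t\log^2t)$. The mean is finite and $\ell(t)\asymp1/\log t$ for large $t$. By Lemma~\ref{lem:kernel}, $\kappa$ is not regularly varying with an index above $1$, so $c_\delta N_0$ has no nontrivial limit for any choice of $c_\delta$. The product approximation nevertheless has error $O(\delta\log(1/\delta))$.

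\section{Conclusion}

In a $k$-limited polling system with Poisson arrivals, nonzero switch-over times and one critical queue, finite means suffice for the steady state to split into a vacation system and an independent bulk-service queue. The total-variation error of this splitting has exact order $\eps(\delta)$, which lies between $\delta$ and $\delta\log(1/\delta)$. The tails of the service and switch-over times decide whether the critical queue has an exponential limit, a Mittag-Leffler limit, or no scaling limit.

\end{document}
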